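# Maximum Likelihood Filtering in Symmetric α-Stable Noise: Mixed Myriads for α ≤ 1 and the α-k Curve

Claude

*Autonomous unpublished manuscript*

The sample myriad is known to be the maximum likelihood estimator of location at three points of the symmetric α-stable family: α = 2, α = 1, and the limit α → 0. We replace its linearity parameter by a positive measure and call the result a *mixed myriad*. For every 0 < α ≤ 1, a mixed myriad equals the maximum likelihood estimator on all samples. For 1 < α < 2, none does. The known limit at α → 0 follows, with a first-order expansion of the error. For the ordinary myriad, with asymptotic variance as the criterion, we prove that the optimal linearity parameter is unique and, at unit dispersion, strictly increasing in α. We also find its asymptotic form at both ends of (0, 2). As α → 0, the best myriad has efficiency asymptotic to $\sqrt{6\pi\alpha}$, and the best mixture of $m$ myriads has efficiency of order $\min(1,m\sqrt\alpha)$.

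**Keywords and phrases:** myriad filters, alpha-stable distributions, maximum likelihood, α-k curve, generalized gamma convolutions.

## 1. INTRODUCTION

Symmetric α-stable laws are a standard model for impulsive noise, but few of them have a density in closed form. Filters for this model are therefore often built from simpler cost functions. A prominent example is the *sample myriad*, which minimizes $\sum_i\log[k^2+(x_i-\beta)^2]$ over $\beta$, for a tunable linearity parameter $k$.

Its theoretical support is the optimality theorem of Gonzalez and Arce [1, Proposition 2]. For a fixed sample, the stable maximum likelihood (ML) estimator tends, as α → 0, to the myriad with $k=0$. With the Cauchy and Gaussian cases, this gives three optimality points. For the remaining indices, Gonzalez and Arce predicted that the best $k$ increases with α and proposed the empirical rule $k=\sqrt{\alpha/(2-\alpha)}$. They left the exact *α-k curve* open.

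The limit α → 0 was later placed in the framework of zero-order statistics [2]. Lim, Chuah, and Chuah studied the optimal curve [3], and Roenko, Lukin, and Djurović gave adaptive tuning rules [4]. We cite these last two papers from memory. To our knowledge their curves are numerical, and neither uniqueness nor monotonicity of the optimum has been proved.

In this paper, we enlarge the set of optimality points from $\{0,1,2\}$ to $[0,1]\cup\{2\}$, where 0 still denotes a limit. To do so we allow positive combinations of myriad costs, defined in Section 2. Section 3 shows that these reproduce the ML estimator exactly when α ≤ 1, and that the range cannot be extended. It also sharpens the limit theorem of [1]. The existence part rests on the solution by Bosch and Simon [5] of a conjecture of Bondesson.

Section 4 addresses the open problem of [1] for the asymptotic variance criterion. The α-k curve is the unique solution of an explicit equation, and it is increasing, as predicted. The empirical rule, however, has the wrong order at both ends. Section 5 shows that mixing is necessary for small α: a single myriad has efficiency tending to zero, and order $\alpha^{-1/2}$ components are needed to prevent this.

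## 2. THE MIXED MYRIAD

### 2.1. Facts about α-stable distributions

Let $X$ have characteristic function $e^{-\gamma|\omega|^\alpha}$ and density $f$. Except in Section 3.2 we take $\gamma=1$. For another dispersion, every $k$ is multiplied by $\gamma^{1/\alpha}$. The ML cost function is
$$\rho_\alpha(x)=\log\frac{f(0)}{f(x)} .$$

Let $\Omega>0$ be a random variable such that $\gamma\Omega^\alpha$ has the gamma law with shape $1/\alpha$. Fourier inversion gives
$$\frac{f(x)}{f(0)}=E\cos(\Omega x),\qquad f(0)=\frac{\Gamma(1+1/\alpha)}{\pi\gamma^{1/\alpha}},\qquad E\Omega^s=\frac{\Gamma((s+1)/\alpha)}{\gamma^{s/\alpha}\,\Gamma(1/\alpha)}. \tag{1}$$

We use three more standard facts [7]. For α < 2, $f(x)$ is asymptotic at infinity to a positive multiple of $|x|^{-1-\alpha}$. Also,
$$f(x)=E\big[(4\pi S)^{-1/2}e^{-x^2/(4S)}\big], \tag{2}$$
where $S$ is positive stable with $Ee^{-sS}=e^{-\gamma s^{\alpha/2}}$. Finally, for α < 1 and $x\ne0$,
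$$f(x)=\frac1\pi\sum_{n\ge1}(-1)^{n+1}\frac{\Gamma(n\alpha+1)}{n!}\sin\Big(\frac{n\pi\alpha}2\Big)\gamma^n|x|^{-n\alpha-1}. \tag{3}$$

### 2.2. Mixing the linearity parameter

**Definition 1** (mixed myriad). Let $c\ge0$, and let $\mu$ be a positive measure on $(0,\infty)$ with $0<c+\int k^{-2}\mu(dk)<\infty$. The mixed myriad of $x_1,\dots,x_N$ is any minimizer of $\sum_i\rho(x_i-\beta)$, where
$$\rho(x)=cx^2+\int\log\Big(1+\frac{x^2}{k^2}\Big)\,\mu(dk). \tag{4}$$
It has *$m$ components* if $c=0$ and $\mu$ is supported on at most $m$ points.

One component gives the sample myriad, and $\mu=0$ gives the sample mean. Finitely many components with integer masses give a weighted myriad in the sense of [1, Definition 4], in which each sample is entered several times.

The cost (4) is even, of class $C^2$, and strictly increasing on $[0,\infty)$, with $\rho''(0)>0$. Its derivative is
$$\rho'=2cx+\int\psi_k\,\mu(dk),\qquad \psi_k(x)=\frac{2x}{k^2+x^2}.$$

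## 3. OPTIMALITY OF THE MIXED MYRIAD IN THE α-STABLE MODEL

### 3.1. The exact range of optimality

A function $g$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $u>0$, the product $g(uv)g(u/v)$ is a completely monotone function of $v+1/v$. Directly from this definition, $x^pg(a/x)$ is then HCM for all real $p$ and all $a>0$. We need two published theorems.

* The positive stable density of index at most $1/2$ is HCM (Bosch and Simon [5]).
* An HCM probability density is a generalized gamma convolution. That is, its Laplace transform has the form $\exp\{-cs-\int\log(1+s/t)\,U(dt)\}$, with $c\ge0$ and $U$ a positive measure on $(0,\infty)$ (Bondesson [6, Chapter 5]).

**Proposition 1** (exact optimality).

*(i) For $0<\alpha\le1$ there is a unique positive measure $\mu_\alpha$ on $(0,\infty)$ such that*
$$\rho_\alpha(x)=\int\log\Big(1+\frac{x^2}{k^2}\Big)\mu_\alpha(dk)\quad\text{for all real }x. \tag{5}$$
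*Its total mass is $(1+\alpha)/2$. On every sample, the ML estimates are exactly the mixed myriads defined by $\mu_\alpha$.*

*(ii) For $1<\alpha<2$ and any cost (4), there is a sample on which no mixed myriad is an ML estimate.*

*Proof.* (i) Let $g$ be the density of $S$ in (2). It is HCM because $\alpha/2\le1/2$. Substituting $v=1/(4S)$ gives
$$\frac{f(x)}{f(0)}=\int_0^\infty e^{-x^2v}h(v)\,dv,\qquad h(v)=\text{const}\cdot v^{-3/2}g\Big(\frac1{4v}\Big).$$
Thus $h$ is an HCM probability density. Bondesson's theorem, with $s=x^2$ and $t=k^2$, shows that $\rho_\alpha$ has the form (4). Dividing by $x^2$ and letting $x\to0$ gives $c+\int k^{-2}d\mu=E\Omega^2/2<\infty$.

As $x\to\infty$, we have $\rho_\alpha(x)/\log x^2\to(1+\alpha)/2$. Hence $c=0$, and $\mu$ is finite by Fatou's lemma. For $x\ge1$,
$$\log(1+x^2/k^2)\le\log x^2+k^{-2},$$
so dominated convergence gives the total mass. Uniqueness follows by inverting the Stieltjes transform $\rho_\alpha'(x)/(2x)=\int(k^2+x^2)^{-1}d\mu$.

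(ii) Let $\rho$ be either a cost (4) or $\rho_\alpha$. Consider the sample made of $n$ zeros and one value $x$. Any minimizer $\beta_n$ satisfies $n\rho(\beta_n)\le\rho(x)$, so $\beta_n\to0$. The equation $n\rho'(\beta_n)=\rho'(x-\beta_n)$ then gives
$$n\beta_n\to\rho'(x)/\rho''(0).$$
Suppose that the two costs share a minimizer on every sample. By this limit they are proportional, and after rescaling (4) we have $f'=-\rho'f$.

Since α > 1, (1) extends $f$ to an entire function, and the identity $f'=-\rho'f$ continues to $\operatorname{Re}z>0$. On the imaginary axis, $f$ is positive and $f'$ is purely imaginary. Therefore
$$\operatorname{Re}\rho'(\varepsilon+iy)=2c\varepsilon+\int\Big[\frac{\varepsilon}{\varepsilon^2+(y-k)^2}+\frac{\varepsilon}{\varepsilon^2+(y+k)^2}\Big]\mu(dk)$$
tends to zero as $\varepsilon\downarrow0$, locally uniformly in $y$. Integrating over $0<y<R$ and applying Fatou's lemma gives $\mu((0,R))=0$ for every $R$. Then $f$ is Gaussian, a contradiction. □

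Because (5) is an identity between cost functions, it also identifies the weighted M-filters built from them, for any choice of weights.

### 3.2. The very impulsive limit

Following [1], a *mode-myriad* of a sample is a most repeated value $b$ that minimizes $\prod_{x_i\ne b}|x_i-b|$ among the most repeated values. The next result contains [1, Proposition 2] and shows that the convergence is faster than exponential in $1/\alpha$.

**Proposition 2** (approach to the mode-myriad). *Fix $\gamma>0$ and a sample, and let $T_\alpha$ be any ML estimate. As α → 0, the measure $\mu_\alpha$ converges weakly to $\frac12\delta_0$, and every limit point of $T_\alpha$ is a mode-myriad. Along any sequence on which $T_\alpha\to b$,*
$$T_\alpha=b+\gamma^{2/\alpha}\,\frac{\Gamma(1/\alpha)}{\Gamma(3/\alpha)}\Big[\frac1r\sum_{x_i\ne b}\frac1{x_i-b}+o(1)\Big], \tag{6}$$
*where $r$ is the multiplicity of $b$ in the sample.*

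*Proof.* Dominated convergence in (3) gives $f(x)\sim\alpha\gamma e^{-\gamma}/(2|x|)$, locally uniformly in $x\ne0$. Hence
$$\rho_\alpha(x)=A_\alpha+\log|x|+o(1),\qquad A_\alpha\to\infty .$$
By (5), $\rho_\alpha(e^z)$ is convex in $z$, so derivatives converge as well: $x\rho_\alpha'(x)\to1$, locally uniformly in $x\neq0$. For $x>0$ it follows that
$$\mu_\alpha([x,\infty))\le\int\frac{2k^2}{k^2+x^2}\,d\mu_\alpha=1+\alpha-x\rho_\alpha'(x)\to0 .$$
This proves the weak convergence.

The estimate $T_\alpha$ lies between the extreme samples. Suppose $T_\alpha\to b$, let $r\ge0$ be the multiplicity of $b$, and put $\eta=T_\alpha-b$. The minimal cost is
$$r\rho_\alpha(\eta)+(N-r)A_\alpha+\sum_{x_i\ne b}\log|x_i-b|+o(1).$$
Compare this with the cost at a mode-myriad. Since $\rho_\alpha\ge0$ and $A_\alpha\to\infty$, the point $b$ is itself a mode-myriad and $\rho_\alpha(\eta)\to0$. Unimodality gives $2|\eta|f(\eta)\le1$, so eventually $|\eta|\le1/f(0)$. The likelihood equation gives
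$$r\rho_\alpha'(\eta)=\sum_{x_i\ne b}\rho_\alpha'(x_i-T_\alpha)\to\sum_{x_i\ne b}\frac1{x_i-b}. \tag{7}$$

Put $D=E\Omega^2$ and $x_*=(E\Omega^2/E\Omega^4)^{1/2}$. By (1),
$$\rho_\alpha'(x)=e^{\rho_\alpha(x)}E[\Omega\sin\Omega x]=e^{\rho_\alpha(x)}Dx\Big(1-\frac{\vartheta x^2}{6x_*^2}\Big),\qquad 0\le\vartheta\le1. \tag{8}$$
Stirling's formula shows that $Dx_*^2\ge e^{-O(1/\alpha)}$, while $D$ and $f(0)$ grow faster than any exponential in $1/\alpha$.

The function $x\rho_\alpha'(x)$ increases with $|x|$. So if $|\eta|\ge x_*$ along a subsequence, then $|\rho_\alpha'(\eta)|\ge\frac56Dx_*^2f(0)\to\infty$, contrary to (7). Thus eventually $|\eta|<x_*$, and (8) gives $\eta=O(1/D)$. It follows that $\eta^2/x_*^2\to0$ and $\rho_\alpha'(\eta)=(1+o(1))D\eta$. With (7), this is (6). □

## 4. THE α-k CURVE: TUNING A SINGLE MYRIAD

### 4.1. The equation of the curve

Let $0<\alpha<2$. The normalized asymptotic variance of the myriad is given by the usual formula for M-estimators [8]:
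$$V(\alpha,k)=\frac{E\psi_k(X)^2}{(E\psi_k'(X))^2}.$$
For $s>-1$, define
$$M_s=\int_0^\infty\omega^se^{-k\omega-\omega^\alpha}d\omega,\qquad \Lambda(s)=\log M_s .$$
Let $E_s$ and $\operatorname{Cov}_s$ refer to the density $p_s(\omega)=\omega^se^{-k\omega-\omega^\alpha}/M_s$, and put
$$u=k\omega,\quad y=\omega^\alpha,\quad \xi=\log\omega,\qquad a_s=E_su,\quad b_s=E_sy,\quad C_s=\operatorname{Cov}_s(u,y).$$
Primes on $a$, $b$, and $\Lambda$ denote derivatives in $s$. The quantities $C_s$, $a_s'=\operatorname{Cov}_s(u,\xi)$, $b_s'=\operatorname{Cov}_s(y,\xi)$, and $\Lambda''(s)$ are all positive, being covariances of increasing functions. Integration by parts gives
$$a_s+\alpha b_s=s+1. \tag{9}$$

We have $E[k/(k^2+X^2)]=M_0$. Differentiating in $k$ and using (9) gives $E\psi_k'=2M_1$ and $E\psi_k^2=2(M_0-kM_1)/k=2\alpha M_\alpha/k$. Hence
$$V=\frac{\alpha M_\alpha}{2kM_1^2},\qquad G:=k\,\partial_k\log V=2a_1-a_\alpha-1,\qquad k\,\partial_kG=\alpha(2C_1-C_\alpha). \tag{10}$$
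The last identity uses (9) and $k\,\partial_kb_s=-C_s$.

**Proposition 3** (uniqueness). *For each $0<\alpha<2$, the equation*
$$2k\frac{M_2}{M_1}-k\frac{M_{\alpha+1}}{M_\alpha}=1 \tag{11}$$
*has exactly one positive solution $k(\alpha)$. It is the global minimizer of $V(\alpha,\cdot)$, it depends smoothly on α, and $2C_1>C_\alpha$ at this point.*

*Proof.* For α = 1 we have $V=(1+k)^2/(2k)$, whose only critical point is a nondegenerate minimum at $k=1$.

Let $\alpha\ne1$. We claim that, for each $c>0$, the function $F(k)=2kM_1^2-c\alpha M_\alpha$ has at most two positive zeros, counted with multiplicity.

Put $q(v)=v^\alpha+(1-v)^\alpha$. Write $M_1^2$ as a double integral over the points $v\omega$ and $(1-v)\omega$, and integrate by parts in $\omega$. This gives
$$kM_1^2=2\int_0^\infty\omega^2e^{-k\omega}\int_0^{1/2}v(1-v)\,\big(3-\alpha yq(v)\big)\,e^{-yq(v)}\,dv\,d\omega .$$
Let $w(q)\,dq$ be the image of the measure $v(1-v)\,dv$ on $(0,\frac12)$ under $q$, and let $W(q)=\int_0^qw$. We use the identities
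$$\int we^{-qy}dq=y\int We^{-qy}dq,\qquad \Gamma(2/\alpha)\,\omega^{-2}e^{-y}=\int(q-1)_+^{2/\alpha-1}e^{-qy}dq.$$
They yield
$$F(k)=4\int_0^\infty\omega^{2+\alpha}e^{-k\omega}\int_0^\infty H(q)e^{-q\omega^\alpha}dq\,d\omega,\qquad H=3W-\alpha qw-c'(q-1)_+^{2/\alpha-1},$$
with $c'>0$.

By Laguerre's rule of signs [9, Part V], a nonzero Laplace transform has no more zeros inside its interval of convergence, counted with multiplicity, than the transformed function has sign changes. Applying the rule twice, it suffices to show that $H$ changes sign at most twice.

*Case α < 1.* Here $q(v)$ increases from $1$ to $2^{1-\alpha}$, and on this range
$$\alpha qw=\frac{v(1-v)\,q}{v^{\alpha-1}-(1-v)^{\alpha-1}}\ge2v^2(1-v)\ge\tfrac32v^2-v^3=3W .$$
So $H$ vanishes on $(0,1)$, is negative on $(1,2^{1-\alpha})$, and is decreasing afterwards.

*Case α > 1.* Here $q(v)$ decreases from $1$ to $2^{1-\alpha}$. With $\ell=\log((1-v)/v)$,
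$$\alpha qw=v(1-v)\Big[\frac1{1-e^{-(\alpha-1)\ell}}-v\Big].$$
The bracket is positive, and its derivative in $\ell$ is
$$-\frac{\alpha-1}{4\sinh^2((\alpha-1)\ell/2)}+\frac1{4\cosh^2(\ell/2)}.$$
This is negative, because $\sinh((\alpha-1)\ell/2)\le(\alpha-1)\sinh(\ell/2)$. Thus $\alpha qw$ increases with $v$ and decreases with $q$. So $H$ vanishes on $(0,2^{1-\alpha})$, increases on $(2^{1-\alpha},1)$, is continuous at $1$, and decreases afterwards.

The claim follows in both cases.

Now $1/V\to0$ as $k\to0$, and also as $k\to\infty$, where $V$ has order $k^{2-\alpha}$. So a critical point $k_*$ exists. For any such point, take $c=1/V(\alpha,k_*)$. By the claim, $k_*$ is the only zero of $1/V-c$, and its multiplicity is exactly two. It is therefore the strict global minimizer of $V$, and $\partial_kG>0$ there. The implicit function theorem gives smoothness on $(0,2)$. □

### 4.2. Monotonicity

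The range α > 1 requires a preliminary property.

**Property 1** (concavity). *Let $1<\alpha<2$ and $k>0$. On $s>-1$, the functions $\Lambda'$ and $a$ are concave, $b$ is convex, $a_s/(s+1)$ is nonincreasing, and*
$$\frac1{\alpha(s+1)}\le\frac{a_s'}{a_s}=\Lambda'(s+1)-\Lambda'(s)\le\frac1{s+1}. \tag{12}$$

*Proof.* Put $\zeta=\xi-E_s\xi$, so that $E_s\zeta^2=\Lambda''$ and $E_s\zeta^3=\Lambda'''$. The polynomial
$$P(\zeta)=\zeta^2-(\Lambda'''/\Lambda'')\zeta-\Lambda''$$
has two real roots and is orthogonal to $1$ and $\zeta$. The function $g=u+\alpha y-s-1$ is strictly convex in $\zeta$. Subtracting its chord through the roots of $P$ leaves a function with the sign of $P$, so $E_s[gP]>0$. Integration by parts in $\xi$ gives $E_s[gP]=E_sP'=-\Lambda'''/\Lambda''$. Hence $\Lambda'''<0$.

Next let $d=a_s'$. By (9), $\alpha b_s'=1-d$ and $\alpha b_s''=-a_s''$. The function
$$h=(1-d)(u-a_s)-d\alpha(y-b_s)$$
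therefore satisfies $E_sh=E_s[h\zeta]=0$ and $E_s[h\zeta^2]=a_s''$. By the two orthogonality relations, $h$ changes sign at least twice. It is strictly concave in $\omega$, so its signs are $-,+,-$, with changes at some $\zeta_1<\zeta_2$. Thus
$$a_s''=E_s[h(\zeta-\zeta_1)(\zeta-\zeta_2)]<0,$$
and $b_s''>0$.

Since $a$ is positive and concave on $(-1,\infty)$, the ratio $a_s/(s+1)$ is nonincreasing. This gives the upper bound in (12). The equality there follows from $a_s=kM_{s+1}/M_s$. Finally, concavity of $\Lambda'$ gives
$$b_s'/b_s=\Lambda'(s+\alpha)-\Lambda'(s)\le\alpha a_s'/a_s.$$
Hence $1=a_s'+\alpha b_s'\le(a_s+\alpha^2b_s)\,a_s'/a_s\le\alpha(s+1)\,a_s'/a_s$. □

**Proposition 4** (monotonicity). *At unit dispersion, $k'(\alpha)>0$ for all $0<\alpha<2$.*

*Proof.* We work at $k=k(\alpha)$, where $2a_1-a_\alpha=1$ and $2C_1>C_\alpha$. Put
$$R_s=\operatorname{Cov}_s(u,y\log y)/C_s.$$
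Since $\partial_kG>0$, we must prove that
$$J:=-\alpha\,\partial_\alpha G=\alpha a_\alpha'+2C_1R_1-C_\alpha R_\alpha$$
is positive. We have $\operatorname{Cov}_s(u,\omega^t)=e^{\Lambda(s+t)-\Lambda(s)}(a_{s+t}-a_s)$. Evaluating this identity and its $t$-derivative at $t=\alpha$ gives
$$C_s=b_s(a_{s+\alpha}-a_s),\qquad R_s=\alpha\Lambda'(s+\alpha)+\theta_s,\qquad \theta_s=\frac{\alpha a_{s+\alpha}'}{a_{s+\alpha}-a_s}>0. \tag{13}$$

*Case α ≤ 1.* Since $a_\alpha\le a_1$, we have $a_1\le1$, and so $b_1\ge1$ by (9). Convexity of $\Lambda$ gives
$$R_1>\alpha\Lambda'(1+\alpha)\ge\log b_1\ge0.$$
It is thus enough to show $R_1\ge R_\alpha$, and we may assume α < 1. Let
$$K_s(\omega)=\int_0^\omega(a_s-kx)\,p_s(x)\,dx,\qquad K=\frac{K_1}{C_1}-\frac{K_\alpha}{C_\alpha}.$$
Integration by parts gives $\int K\,dy=0$ and $R_1-R_\alpha=\int K\log y\,dy$.

The function $e^{k\omega+\omega^\alpha}K'(\omega)$ is a combination of $\omega^\alpha,\omega,\omega^{1+\alpha},\omega^2$ with signs $-,+,+,-$. By Descartes' rule for real exponents, it has at most two positive zeros. The function $K$ vanishes at $0$ and at $\infty$, and is negative near $0$. By Rolle's theorem it has at most one other zero. As $\int K\,dy=0$, it changes sign exactly once, from negative to positive. Hence $\int K\log y\,dy>0$.

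*Case α > 1.* Now $a_\alpha>a_1$, so $a_\alpha>1$, and $b_\alpha<1$ by (9). Put $L=\alpha\Lambda'(1+\alpha)$ and $\tau=2C_1/C_\alpha$. Property 1 and (13) give five estimates.

1. The covariance $C_s=a_s(b_{s+1}-b_s)$ increases with $s$, so $1<\tau\le2$.
2. By concavity of $a$, $\alpha a_\alpha'\ge a_{2\alpha}-a_\alpha=C_\alpha/b_\alpha$.
3. We have $a_{1+\alpha}-a_1\le\alpha a_{1+\alpha}/(2+\alpha)$ and $\alpha a_{1+\alpha}'\ge a_{1+\alpha}/(2+\alpha)$. So $\theta_1\ge1/\alpha$, and $R_1>L+\frac12$.
4. By concavity of $\Lambda'$ and (12),
$$\alpha\Lambda'(2\alpha)-L\le\alpha(\alpha-1)\big[\Lambda'(2\alpha)-\Lambda'(2\alpha-1)\big]\le\frac{\alpha-1}2 .$$
Also $\theta_\alpha\le1$ by concavity of $a$. So $R_\alpha<L+\frac32$.
5. By Jensen's inequality, $\log b_\alpha=\int_\alpha^{2\alpha}\Lambda'\le\alpha\Lambda'(3\alpha/2)\le L$.

Estimates 2–4 give
$$\frac J{C_\alpha}>\frac1{b_\alpha}+\tau\Big(L+\frac12\Big)-L-\frac32 .$$
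The right side is affine in $\tau$. At $\tau=1$ it equals $1/b_\alpha-1>0$. At $\tau=2$, by estimate 5, it is at least $1/b_\alpha+\log b_\alpha-\frac12\ge\frac12$. Estimate 1 now gives $J>0$. □

### 4.3. The two ends of the curve

Write $V_*(\alpha)=V(\alpha,k(\alpha))$. Let $\Psi=\Gamma'/\Gamma$, and put
$$Q=\frac{(3/(2e\alpha))^{3/\alpha}}{\Gamma(1+1/\alpha)} .$$

**Proposition 5** (asymptotic tuning laws). *As α → 0,*
$$k(\alpha)\sim e^{\Psi(1/2)}\Big(\frac{2\alpha}3\Big)^{1/\alpha},\qquad V_*\sim\frac1{2\pi Q}. \tag{14}$$
*As $\delta=2-\alpha\downarrow0$,*
$$k(\alpha)\sim\Big(\frac{96}\delta\Big)^{1/4},\qquad \log\frac{V_*}2=\frac\delta4\log\frac1\delta+O(\delta). \tag{15}$$

*Proof.* Put $\lambda=k^{-\alpha}$. Then $M_s=k^{-s-1}m_s$, where $m_s=\int_0^\infty u^se^{-u-\lambda u^\alpha}du$.

Let α → 0 with $t=\alpha\lambda$ in a compact subset of $(1,2)$. The estimates below are uniform in $t$. The function $e^{\lambda-\lambda u^\alpha}$ is bounded by $u^{-t}$ and converges to it. Dominated convergence and (9) give
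$$m_1\sim e^{-\lambda}\Gamma(2-t),\qquad m_{1+\alpha}=O(e^{-\lambda}),$$
$$a_1=2-tE_1u^\alpha=2-t-\alpha t\Psi(2-t)+o(\alpha).$$
Let $Y$ be gamma distributed with shape $1+1/\alpha$. Then $Y/\lambda$ concentrates at $1/t<1$, so
$$\alpha M_\alpha=\Gamma(1+1/\alpha)\,Ee^{-(Y/\lambda)^{1/\alpha}}\sim\Gamma(1+1/\alpha).$$
Consequently $a_\alpha=kM_{1+\alpha}/M_\alpha=O\big((te^{1-t})^{1/\alpha}\big)=o(\alpha)$, and
$$G=3-2t-2\alpha t\Psi(2-t)+o(\alpha).$$
The unique zero of $G$ therefore satisfies $t=\frac32\big(1-\alpha\Psi(\frac12)+o(\alpha)\big)$. Since $k=(\alpha/t)^{1/\alpha}$, this proves the first part of (14).

By (10), $V_*\sim\Gamma(1+1/\alpha)\,k^3e^{2\lambda}/(2\pi)$. Here
$$k^3e^{2\lambda}=\alpha^{3/\alpha}e^{(2t-3\log t)/\alpha}\sim(2e\alpha/3)^{3/\alpha},$$
because $2t-3\log t$ is stationary at $\frac32$. This proves the second part.

Near α = 2, write
$$\log V=\log(\alpha/2)+\delta\log k+\log(m_\alpha/m_1^2).$$
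The last term is smooth in $(\alpha,\lambda)$ up to $\lambda=0$, with expansion $\log\Gamma(1+\alpha)+c_1\lambda+c_2\lambda^2+O(\lambda^3)$. At α = 2, the mean and variance of $u^2$ under the gamma laws of shapes 3 and 2 give
$$c_1=-12+2\cdot6=0,\qquad c_2=\tfrac12\cdot216-84=24.$$
Hence $G=\delta-96\lambda^2+O(\delta\lambda+\lambda^3)$. Its unique zero satisfies $\lambda\sim\sqrt{\delta/96}$, and (15) follows. □

## 5. STATISTICAL EFFICIENCY: HOW MANY COMPONENTS ARE NEEDED?

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$, and let $I=\|\rho_\alpha'\|^2$ be the Fisher information. The efficiency of a score function $\psi$, relative to the Cramér–Rao bound, is
$$\frac{(E\psi')^2}{I\,E\psi^2}=\frac{\langle\psi,\rho_\alpha'\rangle^2}{I\,\|\psi\|^2}\le1 . \tag{16}$$
Let $\mathcal E_m(\alpha)$ be its supremum over the scores of mixed myriads with $m$ components. In particular, $\mathcal E_1=1/(IV_*)$.

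### 5.1. One component

**Proposition 6** (efficiency of the best myriad). *For $0<\alpha<2$, we have $\mathcal E_1(\alpha)=1$ only at α = 1. Moreover,*
$$\mathcal E_1(\alpha)\sim\sqrt{6\pi\alpha}\quad(\alpha\to0),\qquad 1-\mathcal E_1(2-\delta)\sim\frac\delta4\log\frac1\delta\quad(\delta\downarrow0).$$

*Proof.* Equality in (16) for $\psi_k$ makes $f$ proportional to a negative power of $k^2+x^2$, whose Taylor series at $0$ has radius $k$. By (1), the radius for $f$ is zero when α < 1 and infinite when α > 1. This proves the first assertion.

Let α → 0, and put $x_0=(\alpha/1.1)^{1/\alpha}$. Since $\alpha\Omega^\alpha\to1$ in probability, $x_0\Omega\to0$ in probability. By (1) and Stirling's formula,
$$\frac{f(x_0)}{f(0)}\to1,\qquad \frac{f(0)}{x_0Q}=O\Big(\frac1\alpha\Big(\frac{8.8\,e}{27}\Big)^{1/\alpha}\Big)\to0. \tag{17}$$
By (5), $|\rho_\alpha'(x)|\le2/|x|$. So the region $|x|>x_0$ contributes at most $8f(0)/x_0=o(Q)$ to $I=\int f'^2/f$. On $|x|\le x_0$ we have $f\sim f(0)$ uniformly, and $f\le f(0)$ everywhere. Plancherel's theorem gives
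$$\frac{\int f'^2}{f(0)}=\frac{2^{-3/\alpha}\,\Gamma(3/\alpha)}{\alpha\,\Gamma(1+1/\alpha)}\sim\sqrt{\frac{2\pi}{3\alpha}}\;Q .$$
Therefore
$$I\sim\sqrt{2\pi/(3\alpha)}\;Q, \tag{18}$$
and (14) gives $\mathcal E_1\sim\sqrt{6\pi\alpha}$.

Near α = 2, by (15) it suffices to show $\log(2I)=o(\delta\log(1/\delta))$. Convexity of Fisher information and (2) give the upper bound
$$2I\le ES^{-1}=\Gamma(1+2/\alpha)=1+O(\delta).$$
For the lower bound, fix $\varepsilon>0$ and an integer $n>1+1/\varepsilon$, and put $B=\delta^{-\varepsilon}$. For smooth compactly supported $h$, expand the exponential in $Eh(X/B)=\frac1{2\pi}\int\hat h(t)e^{-|t/B|^\alpha}dt$. This gives
$$Eh(X/B)=h(0)+\sum_{j=1}^{n-1}\frac{h^{(2j)}(0)+O(\delta)}{j!\,B^{j\alpha}}+O(B^{-n\alpha}).$$
Take $\chi$ odd, smooth, and compactly supported, with $\chi(x)=x$ near $0$. Apply the expansion to $h=\chi^2$ and $h=\chi'$, and use (16) with $\psi(x)=\chi(x/B)$. We obtain $1/I\le2B^\delta(1+O(\delta))$, that is,
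$$\log(2I)\ge-\varepsilon\delta\log(1/\delta)-O(\delta).$$
Since $\varepsilon$ is arbitrary, the proof is complete. □

*Remark 1.* The limit $\mathcal E_1\to0$ does not contradict [1] or Proposition 2. Those results keep the sample fixed as α → 0, whereas efficiency lets the sample size grow first.

### 5.2. Several components

The lower bound below applies Maurey's random sampling argument [10] to the measure $\mu_\alpha$.

**Proposition 7** (number of components). *As α → 0, uniformly in $m\ge1$,*
$$\frac{m\sqrt{6\pi\alpha}}{m\sqrt{6\pi\alpha}+2+o(1)}\le\mathcal E_m(\alpha)\le\min\big\{1,\ (1+o(1))\,m\sqrt{6\pi\alpha}\big\}.$$

*Proof.* Let $\psi=\sum_{j\le m}c_j\psi_{k_j}$ with $c_j\ge0$. All products $\psi_{k_i}\psi_{k_j}$ are nonnegative, so $\|\psi\|^2\ge\sum_j c_j^2\|\psi_{k_j}\|^2$. Hence
$$\langle\psi,\rho_\alpha'\rangle^2\le\mathcal E_1I\Big(\sum_jc_j\|\psi_{k_j}\|\Big)^2\le m\,\mathcal E_1I\,\|\psi\|^2 .$$
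Thus $\mathcal E_m\le m\mathcal E_1$, and Proposition 6 gives the upper bound.

For the lower bound, put $Z=\int\|\psi_k\|\,\mu_\alpha(dk)$. We have
$$\|\psi_k\|^2\le\frac{2\pi f(0)}k,\qquad \int_0^\infty\log\Big(1+\frac{x^2}{k^2}\Big)x^{-3/2}dx=\frac{2\sqrt2\,\pi}{\sqrt k}.$$
By (5), therefore,
$$Z\le\sqrt{\frac{f(0)}{4\pi}}\int_0^\infty\rho_\alpha(x)\,x^{-3/2}dx .$$
On $(0,x_0]$, (17) gives $\rho_\alpha(x)=(1+o(1))E[1-\cos\Omega x]$ uniformly. For $x>x_0$ we have $\rho_\alpha(x)\le o(1)+2\log(x/x_0)$. Since $\int_0^\infty(1-\cos x)x^{-3/2}dx=\sqrt{2\pi}$, the last integral is at most
$$(1+o(1))\sqrt{2\pi}\,E\Omega^{1/2}+O(x_0^{-1/2}).$$
By (1) and Stirling's formula, $f(0)(E\Omega^{1/2})^2\sim4Q/(3\alpha)$. With (17) and (18), this yields
$$Z^2\le(1+o(1))\frac{2Q}{3\alpha},\qquad \frac{Z^2}I\le\frac{2+o(1)}{\sqrt{6\pi\alpha}}. \tag{19}$$

Now draw $k_1,\dots,k_m$ independently from the probability measure $\|\psi_k\|\mu_\alpha(dk)/Z$, and set
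$$\psi=\frac Zm\sum_{j=1}^m\frac{\psi_{k_j}}{\|\psi_{k_j}\|}.$$
Averaged over the draw, $\psi$ has mean $\rho_\alpha'$, and $\|\psi\|^2$ has mean at most $I+Z^2/m$. Every outcome satisfies $\langle\psi,\rho_\alpha'\rangle^2\le\mathcal E_mI\|\psi\|^2$. Averaging and applying Jensen's inequality gives
$$I^2\le\mathcal E_mI\,(I+Z^2/m).$$
The lower bound follows from (19). □

## 6. CONCLUSIONS

For every 0 < α ≤ 1, maximum likelihood estimation of location in symmetric α-stable noise is myriad estimation with a distributed linearity parameter. The Cauchy myriad and the mode-myriad are the two ends of this family, and no such description exists for 1 < α < 2.

When only one parameter is allowed, the value that minimizes the asymptotic variance is the unique root of (11). At unit dispersion it increases strictly from $0$ to $\infty$. The resulting efficiency tends to one at the Gaussian end and to zero at the impulsive end, where order $\alpha^{-1/2}$ components are necessary and sufficient for any fixed efficiency in $(0,1)$. The α-k curve for finite-sample criteria remains open.
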